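\documentclass[11pt, a4paper, notitlepage]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}
\title{Asymptotic normality of the deconvolution kernel density estimator for an arbitrary error density and noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the density $f$ of $Y$ is to be recovered from $n$ independent copies of $X=Y+\sigma_nZ,$ where the error $Z$ has a known density whose characteristic function has no zeros. We prove that, under the usual bandwidth conditions, the deconvolution kernel density estimator is asymptotically normal at almost every point where $f>0$ as soon as its integrated variance $v_n$ is bounded. No decay, symmetry or moment condition is placed on the errors, and the sequence $\sigma_n$ is arbitrary. The error of the normal approximation is $O(\sqrt{v_n}),$ also after studentisation. The condition is sharp: if $v_n$ is allowed to grow, however slowly, normality fails for some error densities under every normalisation. For symmetric errors, and for many others, we show that no condition on $v_n$ is needed. For supersmooth errors with $\sigma_n\to0$ we find the asymptotic variance in the range left open by van Es and Gugushvili, together with a necessary and sufficient condition for normality.

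\medskip
\noindent{\sl Running title:} Deconvolution with arbitrary errors
\end{abstract}
\newpage

\section{Introduction}

In density deconvolution one wishes to learn the distribution of a quantity that is seen only through additive noise. The data are $X_j=Y_j+\sigma_nZ_j,$ $j=1,\ldots,n,$ with all the $Y_j$ and $Z_j$ independent. The $Y_j$ have an unknown density $f,$ the $Z_j$ have a known density $k,$ and the noise level $\sigma_n>0$ is known. The classical model has $\sigma_n=1.$ The model with $\sigma_n\to0,$ due to \citet{fan92} and \citet{delaigle}, describes large samples of fairly accurate measurements.

Write $\phi_u(t)=\int e^{itz}u(z)dz$ for the Fourier transform of a function $u.$ Given a kernel $w$ and a bandwidth $h_n,$ the estimator of \citet{ch} and \citet{sc} is
\begin{equation}\label{fnh}
f_{nh_n}(x)=\frac1n\sum_{j=1}^nK_n(x-X_j),
\end{equation}
where
\[
K_n(u)=\frac1{2\pi}\int e^{-itu}a_n(t)dt,\qquad a_n(t)=\frac{\phi_w(h_nt)}{\phi_k(\sigma_nt)}.
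\]
We put $r_n=\sigma_n/h_n.$

The limit theory of \eqref{fnh} has been developed separately for different classes of errors. Consider first a fixed noise level. For ordinary smooth errors, where $\phi_k$ decays like a power, asymptotic normality is due to \citet{fan91} and was extended by \citet{fanliu}. For supersmooth errors, where $\phi_k$ decays exponentially, studentised limit theorems were given in those two papers and in \citet{zhang}; we rely here on the account in \citet{vu04}. An explicit normalisation was found by \citet{vu05} when $\phi_k(t)\sim C|t|^{\lambda_0}\exp(-|t|^\lambda/\mu)$ with $\lambda>1.$ Symmetric stable errors of index $\lambda>1/3$ are treated in \citet{vu04}, and logarithmic chi-square errors in \citet{zu}.

The work closest to ours is \citet{vg}, where $\sigma_n\to0$ and $\phi_f$ is integrable. Its Theorem 1 covers $r_n\to r<\infty.$ Its Theorem 3 covers $r_n\to\infty$ for ordinary smooth errors, with prescribed asymptotics for both $\phi_k$ and $\phi_k'.$ Its Theorem 2 covers supersmooth errors with $\lambda>1$ and finite second moments, provided that $\sigma_n^\lambda/h_n^{\lambda-1}\to\infty.$ Thus, once $r_n\to\infty,$ the tail of $\phi_k$ must have one of two special forms, and even for normal errors a range of bandwidths is left out.

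We show that asymptotic normality does not require a classification of the errors. It is enough to control the number
\begin{equation}\label{vn}
v_n=\frac{\|K_n\|_2^2}{n}=\frac1{2\pi nh_n}\int\left|\frac{\phi_w(t)}{\phi_k(r_nt)}\right|^2dt,
\end{equation}
which the statistician can compute. Parseval's identity gives
\[
\int\var[f_{nh_n}(x)]dx=v_n-\frac1{2\pi nh_n}\int|\phi_w(t)\phi_f(t/h_n)|^2dt .
\]
Since $v_n\geq\|w\|_2^2/(nh_n)$ and $\phi_f$ vanishes at infinity, the right-hand side is asymptotic to $v_n$ as $h_n\to0.$ We therefore call $v_n$ the integrated variance. It is bounded whenever the mean integrated square error (MISE) is bounded.

Our main result, Theorem \ref{main}, says that boundedness of $v_n$ implies asymptotic normality for every error density with a zero-free characteristic function and every sequence $\sigma_n.$ Theorem \ref{sharp} shows that no weaker growth condition on $v_n$ has this property. As far as we know, Theorem \ref{main} is new also for $\sigma_n=1.$ Theorems \ref{phase} and \ref{super} remove the condition on $v_n$ for large classes of errors and give explicit variances.

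Section \ref{results} states the theorems, Section \ref{examples} applies them to particular error laws, and Section \ref{proofs} contains the proofs.

\section{Results}\label{results}

Fix a point $x.$ Let $V_{nj}=K_n(x-X_j)$ and $s_n^2=n^{-1}\sum_{j}(V_{nj}-f_{nh_n}(x))^2,$ and define
\[
T_n=\frac{f_{nh_n}(x)-\ex[f_{nh_n}(x)]}{\sqrt{\var[f_{nh_n}(x)]}},\qquad
\widehat T_n=\frac{f_{nh_n}(x)-\ex[f_{nh_n}(x)]}{s_n/\sqrt n}.
\]
As in \citet{vg}, we centre at the mean; the bias is that of an error-free kernel estimator. With $\Phi$ the standard normal distribution function, put
\[
\Delta_n=\sup_z|P(T_n\leq z)-\Phi(z)|+\sup_z|P(\widehat T_n\leq z)-\Phi(z)|.
\]

\subsection{The case of an arbitrary error density}

The conditions for the main theorem are as follows.

\bigskip

{\bf Assumption A.}

(i) $f(x)>0$ and $P(|Y_1-x|\leq t)\sim2tf(x)$ as $t\downarrow0.$

(ii) $\phi_k$ has no real zeros.

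(iii) $w$ is the inverse Fourier transform of an even measurable function $\phi_w:\R\to[-1,1]$ that vanishes outside $[-1,1],$ is continuous at zero and has $\phi_w(0)=1.$

(iv) $h_n\to0$ and $nh_n\to\infty.$

\bigskip

Condition (i) holds at every continuity point of $f$ with $f(x)>0.$ By Lebesgue's differentiation theorem it also holds, for any density $f,$ at almost every point with $f(x)>0.$ Condition (ii) makes the estimator well defined. Nothing is assumed about $\sigma_n.$

\begin{theorem}\label{main}
Suppose that Assumption A is satisfied. If $\sup_nv_n<\infty,$ then
\begin{equation}\label{clt}
T_n\convd{\mathcal N}(0,1)\qquad\text{and}\qquad\widehat T_n\convd{\mathcal N}(0,1).
\end{equation}
Whether or not $v_n$ is bounded, for all $n\geq2$
\begin{equation}\label{be}
\Delta_n\leq c_0\sqrt{\frac{v_n}{d_n}},\qquad d_n=\frac1{h_n}\var\left[w\left(\frac{x-Y_1}{h_n}\right)\right],
\end{equation}
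where $c_0$ is an absolute constant and $\liminf d_n\geq f(x)\|w\|_2^2.$ If $r_n\to\infty,$ then $\Delta_n=o(\sqrt{v_n}).$
\end{theorem}

In particular, under Assumption A every estimator \eqref{fnh} that is consistent in MISE is asymptotically normal. The number $d_n$ involves neither $k$ nor $\sigma_n,$ so \eqref{be} is uniform over all error densities and noise levels with a given value of $v_n.$ For bounded $r_n$ it gives the rate $(nh_n)^{-1/2}$ familiar from direct density estimation.

The next theorem shows that the condition on $v_n$ cannot be relaxed.

\begin{theorem}\label{sharp}
Let $f$ be any density, let $x\in\R$ and let $\omega_n\to\infty.$ Let $w$ satisfy Assumption A (iii), with $\phi_w$ of bounded variation and positive on $(-1,1).$ Then there are a density $k$ satisfying A (ii), a sequence $\sigma_n\to0$ and bandwidths satisfying A (iv) such that
\[
v_n\leq\omega_n\ \text{ for all large } n,\qquad \var[f_{nh_n}(x)]\to0,
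\]
and yet there are no constants $b_n$ and $c_n>0$ for which $(f_{nh_n}(x)-b_n)/c_n\convd{\mathcal N}(0,1).$ The densities $k$ for which such sequences exist form a residual subset of the space of all densities with the $L_1$ distance.
\end{theorem}

One may take $f$ standard normal, in which case the bias also tends to zero. So consistency in MISE implies normality at $x,$ while mean square consistency at $x$ itself does not. The sharpness asserted here concerns the class of all error densities. For narrower classes more is true, as we show next.

\subsection{The case of errors with a regular phase}

The example behind Theorem \ref{sharp} has a rapidly turning phase $\phi_k/|\phi_k|.$ When this is excluded, $v_n$ may grow at any rate.

\bigskip

{\bf Assumption B.}

(i) $f$ is bounded, and it is continuous and positive at $x.$

(ii) $\phi_k$ has no real zeros.

(iii) In addition to A (iii), $\phi_w(t)=(1-|t|)^\alpha b(t)$ on $(-1,1),$ where $\alpha\geq0$ and $b$ is continuous and positive on $[-1,1].$

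(iv) $h_n\to0$ and $nh_n\to\infty.$

(v) $\sigma_n\to0.$

\bigskip

The sinc kernel, with $\phi_w=1_{[-1,1]},$ and the kernel with $\phi_w(t)=(1-t^2)_+^3$ both satisfy (iii). Define
\[
\ell_n=\sup\left\{\left|\frac{\phi_k(s)}{\phi_k(t)}-1\right|:\ s,t\in[-r_n,r_n],\ |s-t|\leq\sigma_n\right\}.
\]

\begin{theorem}\label{phase}
Suppose that Assumption B is satisfied.

(a) If $\phi_k/|\phi_k|$ is uniformly continuous, then $\Delta_n=O((nh_n)^{-1/2}).$ If $k$ is symmetric, this remains true with B (v) weakened to $\sup_n\sigma_n<\infty.$

(b) If $\ell_n\to0,$ then $\Delta_n=O((nh_n)^{-1/2})$ and
\begin{equation}\label{local}
v_n^{-1/2}(f_{nh_n}(x)-\ex[f_{nh_n}(x)])\convd{\mathcal N}(0,f(x)).
\end{equation}
\end{theorem}

Part (a) leaves the decay of $|\phi_k|$ completely free. The condition in (b) holds if $r_n$ is bounded, and also if $t^\beta\phi_k(t)\to C\neq0$ as $t\to\infty.$ Hence, for kernels as in B (iii), formula \eqref{local} contains both Theorem 1 and Theorem 3 of \citet{vg}, without their conditions on $\phi_k'.$

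\subsection{The supersmooth case with $r_n\to\infty$}

For supersmooth errors and vanishing noise we can determine the variance, and decide whether $T_n$ is asymptotically standard normal, for all bandwidths with $r_n\to\infty.$

\bigskip

{\bf Assumption C.}

(i) $f$ is uniformly continuous.

(ii) $\phi_k$ has no real zeros, and $\phi_k(t)\sim Ct^{\lambda_0}\exp(-(1+i\kappa)t^\lambda/\mu)$ as $t\to+\infty,$ where $\lambda,\mu>0,$ $\lambda_0,\kappa\in\R$ and $C$ is a nonzero complex number.

(iii) In addition to A (iii), $\phi_w(1-t)\sim At^\alpha$ as $t\downarrow0,$ where $A\neq0$ and $\alpha\geq0.$

(iv) $\sigma_n\to0$ and $r_n\to\infty.$

\bigskip

The parameter $\kappa$ admits skewed stable errors of index $\lambda\neq1.$ Put
\[
L_n=\frac{\lambda r_n^\lambda}{\mu},\qquad
\tau_n=h_nL_n=\frac{\lambda\sigma_n^\lambda}{\mu h_n^{\lambda-1}},\qquad
B_n=\frac{|A|\Gamma(1+\alpha)}{\pi h_nL_n^{1+\alpha}|\phi_k(r_n)|},
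\]
and
\[
J(\tau)=\int\left\{1+\left(\kappa+\frac{y-x}{\tau}\right)^2\right\}^{-1-\alpha}f(y)dy.
\]

\begin{theorem}\label{super}
Suppose that Assumption C is satisfied, and that $f(x)>0$ or $\liminf\tau_n>0.$ Then
\begin{equation}\label{supervar}
\var[f_{nh_n}(x)]\sim\frac{B_n^2J(\tau_n)}{2n},\qquad
\Delta_n=O\left(\frac1{\sqrt{n\min(\tau_n,1)}}\right).
\end{equation}
Moreover, $T_n\convd{\mathcal N}(0,1)$ if and only if $n\tau_n\to\infty.$
\end{theorem}

A uniformly continuous density is bounded, so dominated convergence gives
\begin{equation}\label{Jlim}
\lim_{\tau\to\infty}J(\tau)=(1+\kappa^2)^{-1-\alpha},\qquad
\lim_{\tau\to0}\frac{J(\tau)}{\tau}=\frac{\sqrt\pi\,\Gamma(\alpha+1/2)}{\Gamma(\alpha+1)}f(x).
\end{equation}
Theorem 2 of \citet{vg}, in its nondegenerate case $A\neq0,$ is the special case $\kappa=0,$ $\tau_n\to\infty.$ Its moment conditions are thus unnecessary. Its condition $\tau_n\to\infty$ is needed for the form of its variance, but not for normality. The three regimes $\tau_n\to0,$ $\tau_n\to\tau\in(0,\infty)$ and $\tau_n\to\infty$ parallel those that \citet{vu04} found at a fixed noise level for $\lambda<1,$ $\lambda=1$ and $\lambda>1.$ Here a single error law with $\lambda>1$ passes through all three.

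\section{Examples}\label{examples}

The following examples are analytic. In all of them $w$ is the sinc kernel, $f$ is uniformly continuous, $f(x)>0$ and A (iv) holds.

Let first $k$ be standard normal, with $\sigma_n\to0$ and $r_n\to\infty.$ Then $\tau_n=\sigma_nr_n,$ and \eqref{supervar} becomes
\[
\var[f_{nh_n}(x)]\sim\frac{e^{r_n^2}}{2\pi^2n}\int\frac{f(y)}{\tau_n^2+(y-x)^2}dy.
\]
This is bounded only if $r_n^2=O(\log n),$ and then $\tau_n=O(\sigma_n\sqrt{\log n}).$ Consequently, if $\sigma_n^2\log n$ is bounded, the previously known regime $\tau_n\to\infty$ contains no estimator with bounded variance. Also, $J(\tau)<1$ when $\kappa=0.$ This agrees with the simulations of \citet{vg}, in which the formula for $\tau_n\to\infty$ overstated the standard deviation at low noise levels.

Next let $Z$ be the logarithm of a $\chi_1^2$ variable, as in stochastic volatility models. Here $\phi_k(t)=\pi^{-1/2}2^{it}\Gamma(1/2+it),$ whose argument grows like $t\log t.$ So the phase is not uniformly continuous and C (ii) fails. Since $|\phi_k(t)|^{-2}=\cosh(\pi t),$ we have $v_n=\sinh(\pi r_n)/(\pi^2n\sigma_n).$ Theorem \ref{main} gives \eqref{clt} for any noise levels with $\sinh(\pi r_n)=O(n\sigma_n).$

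Now let $k$ be an infinitely divisible density on $(0,\infty),$ for instance the lognormal density \citep{thorin}. Then $\phi_k$ has no zeros and its argument is $ct+\int\sin(tz)\nu(dz)$ with $\int\min(1,z)\nu(dz)<\infty.$ This function of $t$ is uniformly continuous. By Theorem \ref{phase} (a), \eqref{clt} holds whenever $\sigma_n\to0.$

Finally, by P\'olya's criterion, any even continuous function that equals one at zero and is positive, convex and decreasing to zero on $[0,\infty)$ is the characteristic function of a symmetric density. Such a function can exceed $t^{-2}$ along one sequence tending to infinity and lie below $e^{-t}$ along another. Theorem \ref{phase} (a) covers these errors for both fixed and vanishing noise.

\section{Proofs}\label{proofs}

We mostly drop the index $n$ from $h_n,\sigma_n,r_n,L_n$ and $\tau_n,$ and write $X,Y,Z,V$ for $X_1,Y_1,Z_1,V_{n1}.$ The density of $X$ is $g_n.$ The symbol $\lesssim$ denotes an inequality up to a constant factor. By Fubini's theorem
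\begin{equation}\label{cond}
\ex[V\mid Y]=\frac1hw\left(\frac{x-Y}{h}\right),
\end{equation}
an identity that goes back to \citet{sc}. The kernel $w$ is even, continuous, not identically zero, and vanishes at infinity.

Theorem \ref{main} rests on two lemmas. The first reduces it to a lower bound for the variance.

\begin{lemma}\label{lem1}
Under A (ii) and A (iii) there is an absolute constant $c_0$ such that for $n\geq2$
\[
\Delta_n\leq\frac{c_0\|K_n\|_\infty}{\sqrt{n\var[V]}}\leq c_0\sqrt{\frac{v_n}{h\var[V]}}.
\]
\end{lemma}

\begin{proof}
The function $K_n$ is real, analytic and nonconstant, so $V$ has no atoms. Hence $\var[V]>0$ and $s_n>0$ almost surely. For $n\geq2$ i.i.d.\ centred variables $\xi_j,$ the distribution function of the standardised sum differs from $\Phi$ by at most an absolute constant times $n^{-1/2}\ex[|\xi_1|^3]/(\ex[\xi_1^2])^{3/2}.$ This is the Berry--Esseen theorem, and \citet{bg} proved the same bound for Student's statistic. For $\xi_j=V_{nj}-\ex[V]$ we have $\ex[|\xi_1|^3]\leq2\|K_n\|_\infty\var[V],$ which gives the first inequality.

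Since $a_n$ vanishes outside $[-1/h,1/h],$ the Cauchy--Schwarz inequality and Parseval's identity give Nikol'skii's inequality
\begin{equation}\label{nik}
\|K_n\|_\infty^2\leq\frac{\|a_n\|_1^2}{4\pi^2}\leq\frac{\|a_n\|_2^2}{2\pi^2h}=\frac{nv_n}{\pi h}.
\end{equation}
The second inequality follows.
\end{proof}

The second lemma bounds the variance from below without any expansion of $K_n.$ Its last assertion is proved by comparing two nearby laws, in the spirit of \citet{cr}.

\begin{lemma}\label{lem2}
Under Assumption A we have $h\var[V]\geq d_n$ and $\liminf d_n\geq f(x)\|w\|_2^2.$ Along any subsequence on which $r_n\to\infty,$ we have $h\var[V]\to\infty.$
\end{lemma}

\begin{proof}
By \eqref{cond}, $\var[V]\geq\var[\ex[V\mid Y]]=d_n/h.$ Put $\xi_n=|Y-x|/h$ and $m_n=\ex[w(\xi_n)]=h\ex[V].$ By dominated convergence $m_n\to0.$ By A (i), $h^{-1}P(\xi_n\leq t)\to2tf(x)$ for every $t\geq0.$ Therefore, for every $M>0,$
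\[
d_n\geq\frac1h\ex\left[(w(\xi_n)-m_n)^21_{\{\xi_n\leq M\}}\right]\to2f(x)\int_0^Mw(t)^2dt.
\]
Letting $M\to\infty$ gives the bound on $\liminf d_n.$

Now let $r\to\infty.$ Choose $\gamma>0$ and a bounded interval $I\subset(0,\infty)$ of length $|I|>0$ on which $|w|\geq2\gamma.$ The sign of $w$ is constant on $I.$ Take any $M>\sup I$ and consider the events $E_1=\{\xi_n\in I\}$ and $E_2=\{\xi_n\leq M\}.$ Their probabilities satisfy
\[
p_1\sim2|I|f(x)h,\qquad p_2\sim2Mf(x)h.
\]
Let $q_i$ be the conditional density of $X$ given $E_i.$ Both $q_1$ and $q_2$ are mixtures of the densities $\sigma^{-1}k((\cdot-y)/\sigma)$ with $|y-x|\leq Mh.$ Since translation is continuous in $L_1,$
\[
\epsilon_n:=\|q_1-q_2\|_1\leq2\sup_{|u|\leq M/r}\|k(\cdot-u)-k\|_1\to0.
\]
Put $H(y)=K_n(x-y)-\ex[V].$ Then $\int H^2q_i\leq\var[V]/p_i.$ By \eqref{cond}, $\int Hq_1=h^{-1}\ex[w(\xi_n)-m_n\mid E_1],$ which has modulus at least $\gamma/h$ for large $n.$ Using $q_1\leq q_2+(q_1-q_2)_+,$ then $(q_1-q_2)_+\leq q_1$ and the Cauchy--Schwarz inequality, we get
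\[
\frac\gamma h\leq\int|H|q_2+\int|H|(q_1-q_2)_+\leq\sqrt{\var[V]}\left(\frac1{\sqrt{p_2}}+\sqrt{\frac{\epsilon_n}{p_1}}\right).
\]
Thus $\liminf h\var[V]\geq2\gamma^2Mf(x).$ As $M$ can be arbitrarily large, the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{lem1} and \ref{lem2} give \eqref{be}. They also give $\Delta_n=o(\sqrt{v_n})$ along any subsequence on which $r_n\to\infty.$ Let $v_n$ be bounded. Every subsequence has a further subsequence on which $r_n$ either tends to infinity or is bounded. In the first case $\Delta_n\to0$ by what was just said. In the second case \eqref{vn} and A (ii) give $v_n=O(1/(nh))\to0,$ so $\Delta_n\to0$ by \eqref{be}. Hence $\Delta_n\to0$ along the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We construct errors for which a single rare observation outweighs all the others. The tool is a quadratic phase, a classical way of spreading out a Fourier transform. Van der Corput's lemma \citep[Section VIII.1.2]{stein} and integration by parts give, for any bounded interval $I,$ any function $\beta$ of bounded variation, and real $D\neq0$ and $z,$
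\begin{equation}\label{vdc}
\left|\int_I\beta(t)e^{i(Dt^2+zt)}dt\right|\leq\frac{8(\|\beta\|_\infty+\operatorname{TV}(\beta))}{\sqrt{|D|}}.
\end{equation}

\medskip
{\em Step 1: reduction to a density statement.}
The set $\mathcal K$ of all probability densities is a complete metric space under the $L_1$ distance. For $j\geq3$ let $\mathcal U_j$ be the set of $k\in\mathcal K$ for which, with $\sigma=1/j,$ there exist a sample size $n,$ a bandwidth $h,$ and numbers $m\in\R$ and $s>0$ such that
\begin{gather}
r=\sigma/h\geq j,\qquad nh\geq j,\qquad\phi_k\neq0\ \text{on }[-r,r],\label{U1}\\
v_n<\omega_n,\qquad\var[f_{nh}(x)]<1/j,\label{U2}\\
P(|f_{nh}(x)-m|<s)>\tfrac1{10},\qquad P(|f_{nh}(x)-m|>js)>\tfrac1{10}.\label{U3}
\end{gather}
The set $\mathcal U_j$ is open. Indeed, keep $n,h,m,s$ fixed and let a sequence of densities tend to $k\in\mathcal U_j$ in $L_1.$ Their characteristic functions converge uniformly, hence so do the functions $K_n,$ and the laws of the sample converge in total variation. So the quantities in \eqref{U2} converge and the estimators converge in distribution. The inequalities \eqref{U3} concern open sets and therefore persist.

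We show below that $\mathcal U_j$ is dense. Granting this, $\bigcap_j\mathcal U_j$ is residual, and nonempty by Baire's theorem. Let $k$ belong to it, with corresponding sample sizes $n_j.$ By \eqref{U1}, $\phi_k$ has no zeros and $n_j\to\infty.$ Pass to a subsequence on which $n_j$ increases strictly. For $n=n_j$ use the corresponding $\sigma$ and $h.$ For all other $n$ put $\sigma_n=h_n=n^{-1/3};$ there $v_n=O(n^{-2/3}),$ and $\var[f_{nh_n}(x)]=O(n^{-1/3})$ by \eqref{nik}. These sequences satisfy $\sigma_n\to0,$ A (iv) and the two displayed conditions of the theorem.

Suppose that some normalisation of $f_{nh_n}(x)$ had a standard normal limit. The convergence would be uniform over intervals. By \eqref{U3} there would then be, for arbitrarily large $j,$ an interval of standard normal probability above $1/11$ whose concentric $j$-fold dilation has probability below $10/11.$ But an interval of probability above $1/11$ is longer than $1/5$ and meets $[-2,2],$ so the probability of its dilation tends to one as $j\to\infty.$ This contradiction proves the theorem.

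It remains to prove density. Fix $j,$ a density $k^*$ and $\epsilon>0.$

\medskip
{\em Step 2: a convenient density near $k^*.$}
We find $R\geq j$ and a density $k_0$ with $\|k_0-k^*\|_1<\epsilon$ whose characteristic function $\phi_0$ satisfies
\begin{equation}\label{phi0}
\begin{gathered}
\phi_0\neq0\ \text{on }[0,R),\qquad\phi_0>0\ \text{on }[R-1,R),\\
\phi_0=0\ \text{on }[R,\infty),\qquad\int_0^R\frac{dt}{|\phi_0(t)|}<\infty.
\end{gathered}
\end{equation}
Let $\varrho(y)=(y(1-y))^{-1/4}1_{(0,1)}(y)$ and $q(t)=\pi^{-1}\int\varrho(y)\varrho(y+t)dy.$ Then $q$ is the characteristic function of the density $|\phi_\varrho|^2/(2\pi^2),$ and it vanishes for $|t|\geq1.$ For $0\leq t<1$ both factors of the integrand are at least $(1-t)^{-1/4}$ on $(0,1-t).$ Hence $q(t)\geq\pi^{-1}\sqrt{1-t}.$

Take a compactly supported density $k_1$ that is not symmetric and has $\|k_1-k^*\|_1<\epsilon/2.$ Put
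\[
\phi_0(t)=(1-\eta)\phi_{k_1}(t)\left(1-\frac{|t|}{R-1}\right)_++\eta\,q(t/R).
\]
The triangular factor corresponds to convolution with a Fej\'er kernel. So for large $R$ and small $\eta>0$ this is the characteristic function of a density within $\epsilon$ of $k^*.$ The imaginary part of $\phi_{k_1}$ is analytic and not identically zero, so it has finitely many zeros in $[0,R-1).$ Only at these points of $[0,R-1)$ can $\phi_0$ vanish, and each of them rules out at most one value of $\eta.$ Any other small $\eta$ gives \eqref{phi0}.

\medskip
{\em Step 3: the perturbation.}
For $D\geq1$ put
\[
\Theta_D(t)=\left(e^{-iDt^2}+\tfrac12e^{-iDt}\right)^{-1}\quad(t\geq0),\qquad\Theta_D(t)=\tfrac23\quad(t<0).
\]
This function is continuous and $2/3\leq|\Theta_D|\leq2.$ Let $\chi$ be the continuous function that equals one on $[0,1],$ vanishes outside $(-1,2)$ and is linear on $[-1,0]$ and $[1,2].$ Let $u_D$ be the inverse Fourier transform of $\psi_D=D^{-1/2}\chi\Theta_D.$ We claim that, with absolute constants,
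\begin{equation}\label{uD}
\|u_D\|_1\lesssim1,\qquad|u_D(z)|\lesssim\frac1D+\frac1{1+z^2}.
\end{equation}
On $[0,2]$ we have $|\Theta_D'|\leq18D.$ Hence $\|\psi_D\|_2^2\lesssim1/D$ and $\|\psi_D'\|_2^2\lesssim D.$ As in the Carlson--Beurling inequality,
\[
\|u_D\|_1^2\leq\pi D\int\left(1+\frac{z^2}{D^2}\right)|u_D(z)|^2dz=\frac D2\left(\|\psi_D\|_2^2+\frac{\|\psi_D'\|_2^2}{D^2}\right)\lesssim1.
\]
For the pointwise bound, expand
\[
\Theta_D(t)=\sum_{l\geq0}(-\tfrac12)^le^{iD((l+1)t^2-lt)},\qquad t\geq0.
\]
Applying \eqref{vdc} to each term shows that $[0,2]$ contributes $O(1/D)$ to $u_D(z).$ An integration by parts shows that $[-1,0]$ contributes $O(D^{-1/2}(1+|z|)^{-1}),$ which is $O(D^{-1}+(1+z^2)^{-1}).$ This proves \eqref{uD}.

The real function $p_D(z)=2\re[e^{-iRz}u_D(z)]$ has Fourier transform $\psi_D(t-R)$ for $t\geq0.$ In particular $\int p_D=0.$ We next majorise $|p_D|$ by a function that has only low frequencies. Let $F$ be the density with characteristic function $(1-|t|)_+e^{-|t|}.$ It is a convolution with the Cauchy density, so $F(z)\gtrsim(1+z^2)^{-1}.$ Fix a Schwartz function $S$ with $\phi_S=1$ on $[-1,2],$ and a constant $c_1$ with $2|S|\leq c_1F.$ Since $u_D=u_D*S,$
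\[
H_D:=c_1|u_D|*F\geq2|u_D|\geq|p_D|.
\]
Moreover $\|H_D\|_1\lesssim1,$ and $\phi_{H_D}$ vanishes outside $(-1,1).$ Define the densities
\begin{equation}\label{kdef}
k_D=\frac{k_0+\delta(H_D+p_D)}{1+\delta\|H_D\|_1},\qquad k=\left(1-\frac1n\right)k_D+\frac1nF(\cdot-D),
\end{equation}
and put $\theta=(1-1/n)/(1+\delta\|H_D\|_1).$ We have $\|k-k_0\|_1\lesssim\delta+1/n.$ Fix $\delta>0$ and $n_0$ such that for all $n\geq n_0$ and $D\geq1$
\begin{equation}\label{close}
\|k-k_0\|_1<\min\left(\epsilon,\tfrac12\min_{[0,1]}|\phi_0|\right),\qquad\tfrac12\leq\theta\leq1.
\end{equation}
For the rest of this proof, constants may depend on everything fixed so far, but not on $D$ or on $n\geq n_0.$

Take $r=R+1,$ so that $h=\sigma/r$ is fixed. For $t\geq1$ we have $\phi_k(t)=\theta\{\phi_0(t)+\delta\psi_D(t-R)\}.$ The second term vanishes for $t\leq R-1,$ and both terms are nonnegative on $[R-1,R].$ Together with \eqref{phi0} and \eqref{close}, this gives
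\begin{equation}\label{lowerphi}
|\phi_k|\geq\tfrac12|\phi_0|\ \text{ on }[0,R],\qquad|\phi_k|\gtrsim D^{-1/2}\ \text{ on }[0,r].
\end{equation}
For the second bound, use the first on $[0,R-1/2]$ and $|\psi_D(t-R)|\geq D^{-1/2}/3$ on $[R-1/2,r].$ Furthermore,
\begin{equation}\label{recip}
\frac1{\phi_k(t)}=\frac{\sqrt D}{\theta\delta}\left(e^{-iD(t-R)^2}+\tfrac12e^{-iD(t-R)}\right),\qquad R\leq t\leq r.
\end{equation}

\medskip
{\em Step 4: the law of one summand.}
With $U=(X-x)/\sigma=Z+(Y-x)/\sigma,$
\[
V=\frac1{\pi\sigma}\re\int_0^re^{itU}\frac{\phi_w(t/r)}{\phi_k(t)}dt.
\]
The integral over $[0,R]$ is bounded, by \eqref{phi0} and \eqref{lowerphi}. The contribution of the first term of \eqref{recip} is bounded, by \eqref{vdc}. Hence, uniformly in $U,$
\begin{equation}\label{peak}
V=\frac{\sqrt D}{\theta}\re\left[e^{iRD}G(U-D)\right]+O(1),\qquad G(y)=\frac1{2\pi\sigma\delta}\int_R^re^{ity}\phi_w(t/r)dt.
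\end{equation}
The function $G$ is bounded, square integrable, analytic and not identically zero. It does not depend on $D$ or $n.$

Realise $k$ as the mixture in \eqref{kdef}. Call an observation regular if its error is drawn from $k_D,$ and exceptional otherwise.

By \eqref{uD} and $k_D\leq k_0+2\delta H_D,$ the density of $U$ for a regular observation is at most $c_2/D+g_*,$ where $c_2$ is a constant and $g_*\geq0$ is an integrable function not depending on $D$ or $n.$ So \eqref{peak} yields
\[
\ex[V^2\mid\text{regular}]\lesssim1+DQ(D),\qquad Q(D)=\int|G(y-D)|^2g_*(y)dy.
\]
The function $Q$ is integrable, so $DQ(D)\leq1$ for an unbounded set of $D\geq1.$ From now on $D$ tends to infinity through a sequence in this set along which $e^{iRD}$ has a limit $\zeta.$ For a constant $c_3>0$ we then have
\begin{equation}\label{reg}
\ex[V^2\mid\text{regular}]\leq c_3^2.
\end{equation}
Put $m=\ex[V\mid\text{regular}],$ so that $|m|\leq c_3.$

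For an exceptional observation, $U-D$ has a density that does not depend on $D$ or $n.$ The analytic function $\re[\zeta G]$ is not identically zero, because $G$ and $\overline G$ have disjoint spectra. Thus $\re[\zeta G(U-D)]\neq0$ almost surely. By \eqref{peak} there is a constant $\gamma>0$ such that for all large $D$ and all $n\geq n_0$
\begin{equation}\label{exc}
P\left(|V-m|>\gamma\sqrt D\mid\text{exceptional}\right)\geq\tfrac34.
\end{equation}

\medskip
{\em Step 5: choice of the sample size.}
Put
\[
n=\left\lfloor\frac{\gamma^2D}{4(j+1)^2c_3^2}\right\rfloor,\qquad s=\frac{2c_3}{\sqrt n},
\]
so that $\gamma\sqrt D\geq(j+1)ns.$ As $D\to\infty,$ we have $n\to\infty$ and $D/n=O(1).$ Hence \eqref{U1} holds for large $D.$ By \eqref{vn} and \eqref{lowerphi}, $v_n\lesssim D/n=O(1).$ By \eqref{peak} and \eqref{reg}, $\ex[V^2]\lesssim1+D/n=O(1).$ Since $\omega_n\to\infty,$ \eqref{U2} holds for large $D.$

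Condition on which observations are exceptional. By \eqref{reg} and Chebyshev's inequality, the sum of $V_{ni}-m$ over the regular observations has modulus below $ns$ with probability at least $3/4.$ Considering the case of no exceptional observation, we get
\[
P(|f_{nh}(x)-m|<s)\geq\tfrac34(1-1/n)^n.
\]
Considering the case of exactly one, and using \eqref{exc} and independence, we get
\[
P(|f_{nh}(x)-m|>js)\geq\tfrac9{16}(1-1/n)^{n-1}.
\]
Both bounds exceed $1/10$ for large $n,$ which is \eqref{U3}. So $k\in\mathcal U_j$ and $\|k-k^*\|_1<2\epsilon.$ Hence $\mathcal U_j$ is dense.
\end{proof}

In the remaining two proofs $f$ is bounded. Then $\phi_f$ is square integrable, and \eqref{cond} gives
\begin{equation}\label{mean}
|\ex[V]|\leq\frac1{2\pi}\int_{-1/h}^{1/h}|\phi_f(t)|dt=o(h^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{phase}]
By \eqref{mean} and Lemma \ref{lem2}, $\var[V]\sim\ex[V^2].$

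(a) The argument is a version of Wiener's principle that a function with a nonnegative Fourier transform is controlled by its values near the origin. Choose $\delta>0$ such that $f\geq f(x)/2$ on $[x-2\delta,x+2\delta].$ Then $g_n\geq\frac12f(x)P(|\sigma Z|\leq\delta)$ on $[x-\delta,x+\delta].$ This probability tends to one if $\sigma\to0.$ If $k$ is symmetric, then $\phi_k>0.$ In that case $\ex[(1-|Z|/\eta)_+],$ being the integral of $\phi_k$ against a Fej\'er kernel, is positive for every $\eta>0,$ and so the probability is bounded away from zero for bounded $\sigma_n.$ In either case, for large $n,$
\begin{equation}\label{localL2}
\int_{-\delta}^\delta K_n(u)^2du\lesssim\ex[V^2].
\end{equation}

Put $e_n(t)=\phi_k(\sigma t)/|\phi_k(\sigma t)|.$ Since $\phi_w\geq0$ almost everywhere, $a_ne_n=|a_n|$ almost everywhere. In either case $\sup_t|e_n(t-s)-e_n(t)|\to0$ for each fixed $s.$ Let $\varrho$ be the density with characteristic function $(1-|u|/\delta)_+,$ and let $\psi_n=(e_n1_{[-2/h,2/h]})*\varrho.$ By dominated convergence,
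\[
\sup_{|t|\leq1/h}|\psi_n(t)-e_n(t)|\leq\int\sup_t|e_n(t-s)-e_n(t)|\varrho(s)ds+\int_{|s|>1/h}\varrho(s)ds\to0.
\]
The transform $\phi_{\psi_n}$ vanishes outside $[-\delta,\delta],$ and $\|\phi_{\psi_n}\|_2^2=2\pi\|\psi_n\|_2^2\leq8\pi/h.$ For large $n,$ Parseval's identity therefore gives
\[
\pi\|K_n\|_\infty\leq\tfrac12\|a_n\|_1\leq\left|\int a_n\psi_n\right|=\left|\int K_n\phi_{\psi_n}\right|\leq\left(\frac{8\pi}h\int_{-\delta}^\delta K_n^2\right)^{1/2}.
\]
With \eqref{localL2} this yields $\|K_n\|_\infty^2\lesssim\var[V]/h.$ The first inequality of Lemma \ref{lem1} completes the proof of (a).

(b) We first show that
\begin{equation}\label{shift}
\sup_{|s|\leq1}\|a_n(\cdot+s)-a_n\|_2=o(\|a_n\|_2).
\end{equation}
Fix $M\geq2.$ By B (iii) and $\ell_n\to0,$ uniformly in $|t|\leq1/h-M$ and $|s|\leq1,$
\[
\frac{a_n(t+s)}{a_n(t)}=\left(\frac{1/h-|t+s|}{1/h-|t|}\right)^\alpha(1+o(1))=1+O(1/M)+o(1).
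\]
For the same reasons
\[
I_n(M):=\int_{1/h-M}^{1/h}|a_n(t)|^2dt\sim\frac{b(1)^2h^{2\alpha}M^{2\alpha+1}}{(2\alpha+1)|\phi_k(r)|^2}.
\]
Since $\|a_n\|_2^2\geq I_n(M')$ for every $M',$ it follows that $I_n(M)=o(\|a_n\|_2^2)$ for each fixed $M.$ The region $|t|>1/h-M$ contributes at most $8I_n(M+1)$ to $\|a_n(\cdot+s)-a_n\|_2^2.$ Letting $n\to\infty$ and then $M\to\infty$ proves \eqref{shift}.

Let $W_n$ have the density $K_n^2/\|K_n\|_2^2$ and be independent of $Z.$ By Parseval's identity, \eqref{shift} says that $\ex[|e^{isW_n}-1|^2]\to0$ for $|s|\leq1.$ Hence $W_n\to0$ in probability, and by B (i) and B (v)
\[
\frac{\ex[V^2]}{nv_n}=\ex[f(x-W_n-\sigma Z)]\to f(x).
\]
Thus $\var[V]\sim nv_nf(x).$ The second inequality of Lemma \ref{lem1} gives $\Delta_n=O((nh)^{-1/2}),$ and \eqref{local} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{super}]
We rescale the Fourier integral at its endpoint, as in \citet{vu04,vu05}, and control the remainder both uniformly and in $L_2.$ Put $U=X-x.$ The substitution $t=1-y/L$ gives
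\begin{equation}\label{edge}
V=\frac1{\pi h}\re\int_0^1e^{itU/h}\frac{\phi_w(t)}{\phi_k(rt)}dt=B_n\re\left[\zeta_ne^{iU/h}G_n(U/\tau)\right].
\end{equation}
Here $\zeta_n$ is a constant of modulus one, $G_n(z)=\int_0^\infty e^{-iyz}p_n(y)dy,$ and
\[
p_n(y)=\frac{L^\alpha\phi_w(1-y/L)}{A\Gamma(1+\alpha)}\,\frac{\phi_k(r)}{\phi_k(r(1-y/L))}\,1_{(0,L)}(y).
\]
For fixed $y>0$ we have $r^\lambda\{1-(1-y/L)^\lambda\}/\mu\to y.$ Hence $p_n(y)\to y^\alpha e^{-(1+i\kappa)y}/\Gamma(1+\alpha).$

The first factor of $p_n$ is $O(y^\alpha)$ uniformly, by C (iii). For $y\leq L/2$ the second factor is $O(e^{-y/\max(\lambda,1)}),$ by C (ii) and the inequality $1-t^\lambda\geq\min(\lambda,1)(1-t)$ on $[0,1].$ For $L/2<y<L$ its modulus is at most
\[
\frac{|\phi_k(r)|}{\min_{[0,r/2]}|\phi_k|}=\exp\left\{-(1-2^{-\lambda}+o(1))\frac L\lambda\right\}.
\]
So $|p_n(y)|\lesssim y^\alpha e^{-cy}$ for some $c>0$ and all large $n,$ and $p_n$ converges in $L_1$ and in $L_2.$ Consequently
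\begin{equation}\label{Gconv}
G_n(z)\to G(z):=(1+i(\kappa+z))^{-1-\alpha}\quad\text{uniformly and in }L_2.
\end{equation}

Write $\bar\tau=\min(\tau,1)$ and $\|u\|_*=\max(\|u\|_1,\|u\|_\infty).$ For any functions $\Psi$ and $g,$
\begin{equation}\label{pair}
\int|\Psi(u/\tau)g(x+u)|du\leq\min\left(\|\Psi\|_\infty\|g\|_1,\ \tau\|\Psi\|_1\|g\|_\infty\right)\leq\bar\tau\|\Psi\|_*\|g\|_*.
\end{equation}
By C (i) and $\sigma\to0$ we have $\|g_n-f\|_*\to0.$ Using \eqref{Gconv}, \eqref{pair} and the Cauchy--Schwarz inequality, we may replace $G_n$ by $G$ and then $g_n$ by $f$ in $\ex[V^2]/B_n^2,$ at a cost of $o(\bar\tau).$ Since $2(\re z)^2=|z|^2+\re(z^2),$ we obtain
\[
\frac{2\ex[V^2]}{B_n^2}=J(\tau)+\re[\zeta_n^2Q_n]+o(\bar\tau),\qquad Q_n=\int e^{2iu/h}G(u/\tau)^2f(x+u)du.
\]
Replacing $u$ by $u+\pi h/2$ reverses the sign of the exponential. Adding the two expressions for $Q_n$ and applying \eqref{pair} gives
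\[
\frac{2|Q_n|}{\bar\tau}\leq\left\|G^2\left(\cdot+\tfrac\pi{2L}\right)-G^2\right\|_*\|f\|_*+\|G^2\|_*\left\|f\left(\cdot+\tfrac{\pi h}2\right)-f\right\|_*.
\]
The right-hand side tends to zero, because $G^2$ and $f$ are integrable and uniformly continuous.

The function $J$ is continuous and positive on $(0,\infty).$ By \eqref{Jlim} and the hypothesis of the theorem, $J(\tau)$ is of exact order $\bar\tau.$ For large $n$ we have $\bar\tau\geq h,$ so $hB_n^2\bar\tau\geq(hB_n)^2\to\infty.$ Thus $(\ex[V])^2=o(B_n^2\bar\tau)$ by \eqref{mean}. We conclude that $\var[V]\sim B_n^2J(\tau)/2,$ which is the first half of \eqref{supervar}. By \eqref{edge} and \eqref{Gconv}, $\|K_n\|_\infty\lesssim B_n,$ so Lemma \ref{lem1} gives the second half. In particular $n\tau_n\to\infty$ is sufficient for normality.

Finally, suppose that $n\tau$ is bounded along a subsequence, to which we now restrict attention. Then $\tau\to0,$ and $\xi=V-\ex[V]$ has a variance $\nu^2$ of exact order $B_n^2\tau.$ By \eqref{Gconv} we can fix $M$ so large that for all large $n$
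\[
\ex\left[\xi^21_{\{|U|>M\tau\}}\right]\leq2(\ex[V])^2+2B_n^2\tau\|f\|_\infty\int_{|z|>M}|G_n(z)|^2dz\leq\frac{\nu^2}4.
\]
Since $n\tau$ is bounded, we can then fix $\epsilon>0$ so small that
\[
\ex\left[\xi^21_{\{|U|\leq M\tau,\ |\xi|\leq\epsilon\nu\sqrt n\}}\right]\leq\epsilon^2\nu^2n\cdot2M\tau\|f\|_\infty\leq\frac{\nu^2}4.
\]
Hence $\ex[\xi^21_{\{|\xi|>\epsilon\nu\sqrt n\}}]\geq\nu^2/2,$ and Lindeberg's condition fails. When the largest share of a single summand in the variance tends to zero, that condition is necessary for the standardised sums to converge to ${\mathcal N}(0,1),$ see \citet[Section XV.6]{feller}. Here each share is $1/n.$ So $T_n$ does not converge to ${\mathcal N}(0,1).$
\end{proof}

\end{document}
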